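# Two Overlapping Layers Break the Universal Convex Barrier on Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations that treat a bounded number of consecutive layers jointly are incomplete, even when they compute exact convex hulls. Mao, Zhang and Vechev proved this *universal convex barrier* with hand-built networks, which leaves two questions: (i) does the barrier affect typical networks, and (ii) if so, how many layers must be treated jointly to remove it? We answer both for Gaussian ReLU networks of depth $L$ and polynomial width. The optimal layerwise relaxation does meet a barrier. On a high-dimensional ball of relative radius $\varepsilon$, it overestimates the expected output range by a factor of order $(1+\varepsilon L)/\sqrt{\log(2+\varepsilon L)}$. Our main result is that this barrier disappears at the first cross-layer level. With high probability, overlapping windows of two ReLU layers give bounds within any prescribed $\delta$ of the truth, simultaneously for all convex input sets in the unit ball. The reason is an approximate conservation law for the sum of the activations. An exact version of the argument applies to every ReLU network: after an input-independent padding of polynomial size, the same relaxation is complete.

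## 1 Introduction

Certifying a neural network means bounding its output over a set of inputs. Exact bounds are intractable in general (Katz et al., 2017), so verifiers replace the network by convex constraints. Relaxing each neuron separately loses precision that no solver can recover (Salman et al., 2019). This has motivated constraints on groups of neurons (Singh et al., 2019; Müller et al., 2022) and across layers (Zhang et al., 2022).

**The Universal Convex Barrier.** Mao et al. (2026) study the ideal forms of these methods. Their relaxation $\mathcal P_r$ imposes the exact convex hull of every window of $r$ consecutive layers. They prove that its error can be arbitrarily large, even when $r$ is a fixed fraction of the depth. Their counterexamples separate two subnetworks by more identity layers than a window can span. Such examples do not show whether the barrier matters for networks that were not designed to exhibit it. Experiments are of little help, since the hulls cannot be computed at realistic widths.

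**This Work: The Barrier on Typical Networks.** We study networks with independent Gaussian weights and zero biases, the standard model of a network at initialization (He et al., 2015). We compare $\mathcal P_1$ with $\mathcal P_3$, the first relaxation whose windows contain two ReLU layers.

**Key Contributions**

- We determine the typical layerwise barrier up to constants. The relaxation $\mathcal P_1$ is asymptotically exact when $\varepsilon L\to0$, and its gap grows almost linearly in $\varepsilon L$ beyond that scale. Splitting a layer into small groups instead gives an error that diverges with the width (§3).
- We prove that $\mathcal P_3$ has no such barrier. At width polynomial in the input dimension, the depth and $1/\delta$, it is complete up to error $\delta$ on all convex input sets at once. One cross-layer inequality per layer is responsible (§4).
- We show that every ReLU network has an equivalent network of the same depth and polynomial size on which $\mathcal P_3$ is exact for all convex input sets (§5).

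Related work and the origins of our tools are discussed in App. A.

## 2 Background

### 2.1 Layerwise and Cross-Layer Relaxations

A network with $L$ hidden layers computes $v_0=x$, $z_j=W_jv_{j-1}+b_j$ and $v_j=\rho(z_j)$, where $\rho$ is the ReLU. Its output is an affine function of $v_L$. We write $\varphi_j(s)=\rho(W_js+b_j)$ and $F_j=\varphi_j\circ\dots\circ\varphi_1$. Input sets $X\subset\mathbb R^d$ are nonempty, compact and convex.

As in Mao et al. (2026), affine maps and ReLUs count as separate layers. List the vector variables in order of computation as $\omega_0,\dots,\omega_{2L+1}$. The relaxation $\mathcal P_r$ starts from $\omega_0\in X$ and adds one *window* for each $i=0,\dots,2L+1-r$. The *domain* of this window is the projection onto $\omega_i$ of the constraints imposed so far. The window requires $(\omega_i,\dots,\omega_{i+r})$ to lie in the convex hull of the exact trajectories that start in its domain.

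The extreme feasible outputs are $\ell(f,\mathcal P_r,X)$ and $u(f,\mathcal P_r,X)$. Every true trajectory is feasible, so these bounds are sound.

### 2.2 Mixture Trees

The layerwise relaxation propagates the sets
$$S_0(X)=X,\qquad S_j(X)=\operatorname{conv}\varphi_j(S_{j-1}(X)).$$
Its bounds are the extrema of the output map on $S_L(X)$ (Mao et al., 2026, Lemma 3.1).

We record how a point of $S_j(X)$ arises. A *tree* of height $0$ is a point $x$, with value $x$. A tree $T$ of height $j$ is a finitely supported probability distribution on trees $T'$ of height $j-1$, its *children*. Its value is
$$\operatorname{val}T=\mathbb E_{T'\sim T}\,\varphi_j(\operatorname{val}T').$$
Thus $S_j(X)$ is the set of values of trees of height $j$ with leaves in $X$. Descending at random gives a random leaf $x$, and $\mathbb E_T$ denotes expectation over this leaf. The *center* of $T$ is $\bar x(T)=\mathbb E_Tx$, and its *mass* is $\mu(T)=\mathbb E_T\|x\|$.

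### 2.3 Gaussian Networks

A *Gaussian network* is $f=a^\top F_L$ with zero biases, hidden width $n$, independent $N(0,2/n)$ entries in every $W_j$, and an independent readout $a\sim N(0,I_n)$. Other layerwise variances only rescale $f$ and its bounds.

Norms are Euclidean, $B(x,\varepsilon)$ is a closed ball, and $B=B(0,1)$. The Gaussian width of a set is $w(S)=\mathbb E\sup_{s\in S}g^\top s$, with $g$ standard Gaussian. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

We use the normalized activation sum and the arc-cosine kernel (Cho & Saul, 2009):
$$m(v)=\sqrt{\pi/n}\,\sum_iv_i,\qquad K(s,s')=\|s\|\|s'\|\,\kappa(\cos\angle(s,s')),\qquad \kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
For fixed $s,s'$ we have $\mathbb E\,m(\varphi_js)=\|s\|$ and $\mathbb E\langle\varphi_js,\varphi_js'\rangle=K(s,s')$.

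## 3 The Layerwise Barrier on Random Networks

We begin with two lemmata. The first compares the relaxed network with a linear function. Let $\Gamma_1,\dots,\Gamma_L$ be diagonal matrices with independent Bernoulli$(1/2)$ entries, independent of the weights, and put $p=W_1^\top\Gamma_1\cdots W_L^\top\Gamma_La$.

**Lemma 3.1.** Let $f$ be a Gaussian network of any width, and let $y\in X$, $\lambda\ge0$ and $k\in\mathbb N^+$. With $T$ ranging over trees of height $L$ with leaves in $X$,
$$\mathbb E\Big(\sup_T\big[a^\top\operatorname{val}T-f(y)-\lambda\,\mathbb E_T\|x-y\|\big]\Big)^k\le\mathbb E\Big(\max_{x\in X}\big[p^\top(x-y)-\lambda\|x-y\|\big]\Big)^k.$$
Moreover, $\mathbb E\|p\|^2=d$, and $\mathbb E\|p\|^{2k}\le(e^5(d+2k))^k$ if $kL\le n$. Finally, $\mathbb E\,w(S_j(X))\le w(X)$ for all $j$.

The proof, in App. C.1, is a contraction argument that passes through the convex hulls without loss. The last assertion says that the relaxed sets remain of low complexity. Concentration therefore holds on them uniformly, including at their spurious points.

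**Lemma 3.2.** Let $0<\eta\le c/L$ and $n\ge CdL^2\eta^{-10}$. With probability at least $1-\eta$, the hidden weights satisfy the following event $\mathcal G(\eta)$: for all $j\le L$ and $s,s'\in S_{j-1}(B)$,
$$|m(\varphi_js)-\|s\||\le\eta,\qquad|\langle\varphi_js,\varphi_js'\rangle-K(s,s')|\le\eta^2.\tag{1}$$

The proof is in App. C.2. Since $K(s,s)=\|s\|^2$ and $K(s,s')\ge\langle s,s'\rangle$, this event also gives
$$\big|\|\varphi_js\|-\|s\|\big|\le\eta,\qquad\|\varphi_js-\varphi_js'\|\le\|s-s'\|+2\eta,\qquad\|\varphi_js\|^2\le1+j\eta^2.\tag{2}$$

Let $U_1(X)=\mathbb E\,u(f,\mathcal P_1,X)$ and $U_*(X)=\mathbb E\max f(X)$. By the symmetry $a\mapsto-a$, these are half the expected lengths of the certified and true output intervals.

**Theorem 3.3.** Let $f$ be a Gaussian network, $\|x_0\|=1$ and $0<\varepsilon\le1/2$.

(a) If $\delta\in(0,1)$ and $n\ge(2dL/\delta)^C$, then every $X\subseteq B(x_0,\varepsilon)$ satisfies
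$$\frac{w(X)}{1+C\varepsilon L}-\delta\le U_*(X)\le U_1(X)\le w(X).$$

(b) If $X=B(x_0,\varepsilon)$, $d\ge C(1+\varepsilon L)^2$ and $n\ge(2dL/\varepsilon)^C$, then
$$U_1(X)\asymp\varepsilon\sqrt d,\qquad\frac{U_1(X)}{U_*(X)}\asymp\frac{1+\varepsilon L}{\sqrt{\log(2+\varepsilon L)}}.$$

The idea behind (b) is as follows. Depth contracts the true features, so that only about $(\varepsilon L)^d$ of them remain distinguishable at scale $1/L$. The relaxation can average $k\approx(\varepsilon L)^2$ features at depth $1/\varepsilon$. This creates $e^{ckd}$ spurious points at mutual distance about $1/L$, a scale that the remaining layers contract only by a constant. The formal proof is in App. C.3.

Keeping each layer whole is essential for a width-independent gap. Call a sound convex relaxation *$k$-grouped* if, for a fixed partition of the last hidden layer into groups $I$ of size at most $k$, each $v_{L,I}$ occurs only in the output equation and in one convex constraint on $(v_{L-1},z_L,v_{L,I})$. This constraint must admit the exact graph over $\operatorname{conv}F_{L-1}(X)$. The Triangle relaxation is $1$-grouped.

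**Proposition 3.4.** Let $X=B(x_0,\varepsilon)$ as above, $d\ge2$ and $n\ge(2dL/\varepsilon)^C$. Every $k$-grouped relaxation satisfies $\mathbb E(u-\ell)\ge c\sqrt{n/k}\,\min(\varepsilon,1/L)^2$.

The proof is in App. C.4.

## 4 Cross-Layer Completeness on Random Networks

To see what an overlap adds, suppose that (1) held with $\eta=0$. A window containing two ReLU layers would then imply $m(v_j)=m(v_{j-1})$. The next window writes $v_{j-1}=\mathbb Es$ and $v_j=\mathbb E\varphi_j(s)$, so that $m(v_j)=\mathbb E\|s\|$. Together they force $\mathbb E\|s\|=\mathbb E\,m(s)$.

True features satisfy $\|s\|=m(s)$. Averaging features that point in different directions preserves $m$ but lowers the norm. The two windows therefore exclude the averages that cause the layerwise barrier. We now make this quantitative; the proofs are in App. D.

Let $V_0=X$. For $0<j<L$, let $V_j$ be the domain of the $\mathcal P_3$ window starting at $v_j$. Let $V_L$ be the projection of all constraints onto $v_L$. The first lemma holds for every network.

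**Lemma 4.1.** For $j\ge1$, every $v\in V_j$ equals $\mathbb E\varphi_j(s)$ for a finitely supported random $s\in V_{j-1}$. If $j\ge2$, we can choose $s$ so that, for a finitely supported random $t\in V_{j-2}$,
$$(\mathbb Es,\ v)=\mathbb E\big(\varphi_{j-1}(t),\ \varphi_j(\varphi_{j-1}(t))\big).\tag{3}$$

In particular, $V_j\subseteq S_j(X)$. For Gaussian networks, (3) gives the conservation law.

**Lemma 4.2.** On $\mathcal G(\eta)$, for $X\subseteq B$ and $j\ge1$, every $v\in V_j$ is the value of a tree $T$ with leaves in $X$ and $m(v)\ge\mu(T)-3j\eta$.

Next, a tree that loses little norm must have nearly identical leaves.

**Lemma 4.3.** On $\mathcal G(\eta)$, every tree $T$ of height at most $L$ with leaves on the unit sphere satisfies
$$\mathbb E_T\|x-\bar x(T)\|^2\le CL^2\big(1-\|\operatorname{val}T\|+2L\eta^2\big).$$

Finally, nearly identical leaves give a nearly correct output. Cauchy–Schwarz would lose a factor $\|a\|\approx\sqrt n$ here, so we use Lemma 3.1 again.

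**Lemma 4.4.** Let $\eta,n$ be as in Lemma 3.2. There is $\Lambda\le C\sqrt{d\log(3/\eta)}$ such that, with probability at least $1-2\eta$, both $\mathcal G(\eta)$ and the following hold. For all $y\in B$, all $a'\in\mathbb R^n$ and all trees $T$ of height $L$ with leaves in $B$,
$$\big|a'^\top(\operatorname{val}T-F_L(y))\big|\le(\Lambda+\|a'-a\|)\big(\mathbb E_T\|x-y\|+4L\eta\big).$$

These lemmata give our main result.

**Theorem 4.5.** Let $\delta\in(0,1)$, and let $f$ be a Gaussian network of width $n\ge(2dL/\delta)^C$. With probability at least $1-\delta$, simultaneously for all nonempty compact convex $X\subseteq B$,
$$\min f(X)-\delta\le\ell(f,\mathcal P_3,X)\le u(f,\mathcal P_3,X)\le\max f(X)+\delta.$$
On the same event, this holds for every network $a'^\top F_L$, with $\delta(1+\|a'-a\|)$ in place of $\delta$.

Both $X$ and $a'$ may be chosen after seeing the weights, so networks with a trained last layer are covered. By homogeneity, inputs in $B(0,R)$ incur error $R\delta$. In particular, on the balls of Theorem 3.3(b), the gap of $\mathcal P_1$ is unbounded as $\varepsilon L$ grows, while the error of $\mathcal P_3$ vanishes with the width.

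**One cut per layer.** The proof uses (3) only to derive
$$m(v_j)\ge m(v_{j-1})-3\eta\qquad(2\le j\le L).\tag{4}$$
On $\mathcal G(\eta)$, all true trajectories from $B$ satisfy (4). Hence Theorem 4.5 also holds for layerwise hulls of the maps $\varphi_j$ together with these $L-1$ inequalities, each imposed before the next hull is formed.

## 5 Making Every Network Completely Verifiable

Random layers expose spurious averages through an approximately conserved quantity. In an arbitrary network, we can install exactly conserved ones.

**Theorem 5.1.** Let $f$ be any ReLU network, possibly with biases and several outputs, with $L$ hidden layers and $N$ hidden neurons. One can construct in polynomial time a network $g=f$ with $L$ hidden layers, each of width at most $2(d+N)$, with the following property. For every nonempty compact convex $X$, the set of $\mathcal P_3$-feasible outputs of $g$ is exactly $\operatorname{conv}f(X)$.

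The construction carries the input and every preactivation $z$ to the last hidden layer as a pair $(\rho(z),\rho(-z))$. Each layer recomputes the pair from its difference. One window certifies that this changes nothing, which forces every point averaged by the next window to be a true state. The proof is in App. E.

The transformation of Mao et al. (2026, Theorem 5.1) works with the weaker $\mathcal P_1$. However, it is built for one input set and uses the exact extrema of $f$ on that set. Ours needs neither.

## 6 Discussion

**Result Contexts.** Theorems 3.3 and 4.5 concern Gaussian hidden layers without biases. We have not optimized the polynomial width requirement, and its exponent is large. We do not know whether Theorem 4.5 holds at width proportional to $d$, or for unpadded networks with trained hidden layers. All results describe the precision of ideal relaxations. They do not make the hulls efficiently computable.

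**Implications.** In the worst case, no window length short of the whole network suffices. On wide random networks, two ReLU layers suffice at every depth. The useful cross-layer information is simple: it compares the total activation of adjacent layers. This suggests testing dense cuts such as (4) in multi-neuron verifiers, and training objectives that keep such quantities conserved.

## 7 Conclusion

On wide Gaussian ReLU networks, the convex barrier is a layerwise phenomenon, governed by the product of radius and depth. Overlapping windows of two ReLU layers remove it up to arbitrarily small error. After a polynomial padding, they remove it exactly for every ReLU network.

## A Related Work

**Limits of Convex Relaxations.** The closest work is Mao et al. (2026), whose definitions we use. Baader et al. (2024) show that no encoding of the bivariate maximum is bounded exactly on all boxes by single-neuron relaxations. To our knowledge, neither $\mathcal P_1$ nor $\mathcal P_3$ has been analyzed on deep random networks.

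**Exact Convex Formulations.** In App. E, an averaged complementarity condition forces complementarity of each term. This device underlies the completely positive formulations of Burer (2009) and Brown et al. (2022). Here the condition comes from overlapping windows. Brunck et al. (2026) simulate every ReLU network with two hidden layers, which already gives an equivalent network on which $\mathcal P_3$ is exact. The contribution of Theorem 5.1 is the polynomial size.

**Random Networks.** De Palma et al. (2021) and Dirksen et al. (2022, 2025) study the true geometry and robustness of random networks. Uniform estimates like the first one in (1) appear in Plan & Vershynin (2014). The $1/L$ decay of angles is known (Hayou et al., 2019).

Lemma 3.1 adapts the two-point proof of the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), applied layer by layer as in Golowich et al. (2018). Independent Bernoulli gates appear in Hanin & Nica (2020). Averaging orthogonal configurations in App. C.3 is inspired by the multi-replica method of Subag (2018).

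## B Standard Estimates

We use Bernstein's inequality, volume bounds for nets, the bound $\sigma\sqrt{2\log N}$ on the expected maximum of $N$ centered Gaussians of variance at most $\sigma^2$, and the following facts (Vershynin, 2018; Davidson & Szarek, 2001).

**(T1) Sudakov minoration.** If $S$ contains $N$ points at pairwise distance at least $\tau$, then $w(S)\ge c\tau\sqrt{\log N}$.

**(T2) Sudakov–Fernique with slack.** If $\|\alpha_i-\alpha_j\|^2\ge\|\beta_i-\beta_j\|^2-\gamma$ for all $i,j\le N$, then $w(\{\alpha_i\})\ge w(\{\beta_i\})-\sqrt{\gamma\log N}$. This follows from the case $\gamma=0$ by appending $\sqrt{\gamma/2}$ times the $i$-th unit vector to $\alpha_i$.

**(T3) Singular values.** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

**The kernel.** We have $\kappa'(\cos\theta)=1-\theta/\pi$ and $\kappa''(q)=1/(\pi\sqrt{1-q^2})$. Hence $\kappa$ is increasing, convex and $1$-Lipschitz, and so are its iterates $\kappa_j$. Its Taylor coefficients are nonnegative and sum to $\kappa(1)=1$.

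Put $h_j(t)=1-\kappa_j(1-t)$ on $[0,2]$. This is the $j$-th iterate of $h_1$. For $t=1-\cos\theta$, direct computation gives
$$t-h_1(t)=\frac{\sin\theta-\theta\cos\theta}{\pi}\asymp t^{3/2},\qquad h_1(t)-th_1'(t)=\frac{\theta-\sin\theta}{\pi}\asymp t^{3/2}.\tag{5}$$
Concavity and $h_1(2)=1$ give $t/2\le h_1(t)\le t$. Thus $h_1(t)^{-1/2}-t^{-1/2}\asymp1$, and iterating yields
$$\frac{t}{(1+Cj\sqrt t)^2}\le h_j(t)\le\frac{t}{(1+cj\sqrt t)^2}.\tag{6}$$

## C Deferred Proofs in §3

### C.1 Proof of Lemma 3.1

Let $\Sigma_1,\dots,\Sigma_L$ be independent uniform diagonal sign matrices, and let $\Sigma_0=I$. Replacing $W_j$ by $\Sigma_jW_j\Sigma_{j-1}$ and $a$ by $\Sigma_La$ preserves the law of the network. Multiply each value at height $j$ by $\Sigma_j$. This restores the original weights and gives a neuron with sign $\pm$ the activation
$$\rho_+(z)=\max(z,0)\quad\text{or}\quad\rho_-(z)=\min(z,0).$$
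We fix the weights and average over the signs.

For a vector $q$, let $Z_j(q)$ be the supremum of $q^\top(\operatorname{val}T-F_j(y))-\lambda\mathbb E_T\|x-y\|$ over trees of height $j$. The expression is an average over children, so
$$Z_j(q)=\sup_{T'}\Big[\sum_iq_i\big(\rho_{\pm}(z_i)-\rho_{\pm}(z_i^0)\big)-\lambda\mathbb E_{T'}\|x-y\|\Big].$$
Here $T'$ has height $j-1$, $z=W_j\operatorname{val}T'$ and $z^0=W_jF_{j-1}(y)$. Neither vector depends on the signs of layer $j$.

Fix all terms except the $i$-th. Let $A_\pm$ be the supremum for the two choices of its sign. For $\theta\in\{0,1\}$, let $B_\theta$ be the supremum with this term replaced by $\theta q_i(z_i-z_i^0)$. All four are nonnegative, because the tree with the single leaf $y$ gives $0$. They satisfy two inequalities.

- Since $\rho_\pm(z_i)-\rho_\pm(z_i^0)$ lies between $0$ and $z_i-z_i^0$, we have $\max(A_+,A_-)\le\max(B_0,B_1)$.
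- For all reals $\zeta,\zeta'$, the number $\rho_+(\zeta)+\rho_-(\zeta')$ lies between $\zeta$ and $\zeta'$, and $\rho_+(z_i^0)+\rho_-(z_i^0)=z_i^0$. Applied to any two trees, this shows that the sum of their $i$-th terms is at most the larger of their two linear terms. Hence $A_++A_-\le B_0+B_1$.

Since $t^k$ is convex and increasing on $[0,\infty)$, these imply $A_+^k+A_-^k\le B_0^k+B_1^k$. Replacing the terms one at a time gives
$$\mathbb E_{\Sigma_j}Z_j(q)^k\le\mathbb E_{\Gamma_j}Z_{j-1}(W_j^\top\Gamma_jq)^k.$$
Iterating from $j=L$ and $q=a$ proves the main inequality.

By rotational invariance, $p$ has the law of $Rg$, where $g\sim N(0,I_d)$ is independent of $R\ge0$. Here $R^2$ is a product of $L$ independent copies of $2\chi^2_N/n$, with $N\sim\operatorname{Bin}(n,1/2)$. Thus $\mathbb ER^2=1$. Using $\mathbb E(\chi_N^2)^k\le(N+2k)^k$ for fixed $N$, then $t\le e^{t-1}$ and Hoeffding's lemma,
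$$\mathbb E(2\chi_N^2/n)^k\le\mathbb E\exp\!\big(k(2N+4k-n)/n\big)\le e^{5k^2/n}.$$
This proves the moment bounds. Taking $\lambda=0$, $k=1$ and depth $j$ gives $\mathbb E\,w(S_j(X))\le\mathbb ER\cdot w(X)\le w(X)$. ∎

### C.2 Proof of Lemma 3.2

By Lemma 3.1 and Markov's inequality, with probability at least $1-\eta/2$ all the sets $S_{j-1}(B)$ have width at most $2L\sqrt d/\eta$.

Condition on $W_1,\dots,W_{j-1}$. Suppose that $S=S_{j-1}(B)$ obeys this width bound and that (1) holds at earlier layers. Then $S\subseteq B(0,2)$ by (2). By (T1), $S$ has a $c\eta^2$-net of size at most $\exp(CdL^2\eta^{-6})$.

For fixed $s,s'\in S$, both $m(\varphi_js)$ and $\langle\varphi_js,\varphi_js'\rangle$ are averages of $n$ independent variables of subexponential norm $O(1)$. By Bernstein's inequality, they are within $\eta^2/2$ of their means except with probability $4e^{-cn\eta^4}$. We take a union bound over pairs of net points.

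By (T3), $\|W_j\|_{\rm op}\le5$ except with probability $2e^{-cn}$. All functions in (1) are then $O(1)$-Lipschitz on $B(0,2)$, so the estimates extend from the net to $S$. For $n\ge CdL^2\eta^{-10}$, the conditional failure probability is at most $\eta/(2L)$. Summing over $j$ finishes the proof. ∎

### C.3 Proof of Theorem 3.3

We first iterate (1).

**Lemma C.1.** Assume $\mathcal G(\eta)$, and let $\Phi=\varphi_j\circ\dots\circ\varphi_{i+1}$. Let $s,s'$ have norms in $[1/2,2]$, and lie in $S_i(B)$ if $i\ge1$. With $\Delta=\|s-s'\|$,
$$\langle\Phi s,\Phi s'\rangle=\|s\|\|s'\|\,\kappa_{j-i}(\cos\angle(s,s'))+O(L\eta),\tag{7}$$
$$\|\Phi s-\Phi s'\|^2\ge\Big(\frac{\Delta}{1+CL\Delta}\Big)^2-CL\eta.\tag{8}$$

*Proof.* For $i=0$, homogeneity reduces (7) to unit vectors. By (2), the norms move by at most $\eta$ per layer and stay in $[1/4,2]$. By (1), each new cosine is therefore $\kappa$ of the previous one, up to $O(\eta)$. Since $\kappa$ is $1$-Lipschitz, (7) follows.

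Put $t=1-\cos\angle(s,s')$. Then $\Delta^2=(\|s\|-\|s'\|)^2+2\|s\|\|s'\|t$, so $t\le2\Delta^2$. By (7), $\|\Phi s-\Phi s'\|^2$ is the same expression with $h_{j-i}(t)$ in place of $t$, up to $O(L\eta)$. Now apply (6). ∎

**Proof of (a).** Averaging over $a$ gives $U_1(X)=\mathbb E\,w(S_L(X))$ and $U_*(X)=\mathbb E\,w(F_L(X))$. The upper bounds follow from soundness and Lemma 3.1.

Let $\mathcal N\subseteq X$ be an $\eta$-net of size at most $(3/\eta)^d$. Then $w(\mathcal N)\ge w(X)-\eta\sqrt d$. On $\mathcal G(\eta)$, (8) with $\Delta\le2\varepsilon$ and (T2) give
$$w(F_L(X))\ge\frac{w(X)}{1+C\varepsilon L}-C\sqrt{Ld\,\eta\log(3/\eta)}.$$
Widths are nonnegative and $w(X)\le\sqrt d$, so the complement of $\mathcal G(\eta)$ costs at most $\eta\sqrt d$. Take $\eta=c(\delta/(dL))^4$.

**Proof of (b).** We have $w(X)\asymp\varepsilon\sqrt d$. If $\varepsilon L\le2$, apply (a) with $\delta=c\varepsilon$. Assume from now on that $\varepsilon L>2$, and put $\eta=c(dL)^{-4}$. It suffices to show
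$$U_*(X)\asymp\sqrt{d\log(\varepsilon L)}\,/L,\qquad U_1(X)\ge c\varepsilon\sqrt d.$$

*Step 1: the true range.* Take a maximal $1/L$-separated set $y_1,\dots,y_N$ in $X$. By volume, $(\varepsilon L)^d\le N\le(3\varepsilon L)^d$. On $\mathcal G(\eta)$, its image under $F_L$ is $c/L$-separated by (8). The lower bound on $U_*$ follows from (T1).

For the upper bound, let $Z_i=\max f(B(y_i,1/L))-f(y_i)$ and $k=\lceil d\log(3\varepsilon L)\rceil$. Lemma 3.1 gives $\mathbb EZ_i^{2k}\le(Ck/L^2)^k$. Since $N^{1/(2k)}\le\sqrt e$, we obtain $\mathbb E\max_iZ_i\le C\sqrt k/L$.

For the centers, put $\hat y_i=y_i/\|y_i\|$ and write
$$f(y_i)-f(x_0)=\|y_i\|\big(f(\hat y_i)-f(x_0)\big)+(\|y_i\|-1)f(x_0).$$
On $\mathcal G(\eta)$, (6) and (7) give $\|F_L(\hat y_i)-F_L(x_0)\|\le C/L$. Averaging over $a$, the maximum over $i$ is at most $C\sqrt k/L+C\varepsilon$.

Lemma 3.1 also gives $\mathbb E(\max f(X)-f(x_0))^2\le\varepsilon^2d$. By Cauchy–Schwarz, the complement of $\mathcal G(\eta)$ contributes at most $\varepsilon\sqrt{d\eta}$. Since $\varepsilon\le\sqrt d/L$ and $\mathbb Ef(x_0)=0$, we conclude that $U_*(X)\le C\sqrt k/L$.

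*Step 2: the kernel at depth $1/\varepsilon$.* Let $J=\lceil1/\varepsilon\rceil\le L$ and $\sigma=\varepsilon/2$. For a unit vector $y\perp x_0$, the point $x(y)=\sqrt{1-\sigma^2}\,x_0+\sigma y$ is a unit vector in $X$. By (7),
$$\langle F_J(x(y)),F_J(x(y'))\rangle=\xi(\langle y,y'\rangle)+O(L\eta),\qquad\xi(q)=\kappa_J(1-\sigma^2+\sigma^2q).$$
By App. B, $\xi(q)=\sum_{l\ge0}\alpha_lq^l$ with $\alpha_l\ge0$ and $\sum_l\alpha_l=1$. Also $\alpha_0=1-h_J(\sigma^2)\ge1-\sigma^2$. We claim that
$$\beta:=\sum_{l\ge2}\alpha_l=h_J(\sigma^2)-\sigma^2h_J'(\sigma^2)\ge c\varepsilon^2.$$
Indeed, $t_j=h_j(\sigma^2)\ge c\varepsilon^2$ for $j\le J$ by (6). The chain rule and (5) give
$$\frac{\sigma^2h_J'(\sigma^2)}{h_J(\sigma^2)}=\prod_{j=0}^{J-1}\frac{t_jh_1'(t_j)}{h_1(t_j)}\le(1-c\varepsilon)^J\le e^{-c},$$
which proves the claim.

*Step 3: many orthonormal frames.* Now let $k=\lceil(\varepsilon L)^2\rceil$, so that $d\ge Ck$. We find at least $e^{kd/64}/2$ orthonormal $k$-frames in $x_0^\perp$ with $\|Y^\top Y'\|_F^2\le k/2$ for distinct $Y,Y'$.

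Let $G$ be a $(d-1)\times k$ standard Gaussian matrix and $Y'=G(G^\top G)^{-1/2}$. Condition on the smallest singular value of $G$ being at least $\sqrt d/2$. This has probability at least $1/2$ by (T3). For fixed $Y$, the conditional probability that $\|Y^\top Y'\|_F^2>k/2$ is at most
$$2\Pr(\chi^2_{k^2}>kd/8)\le2\cdot2^{k^2/2}e^{-kd/32}\le2e^{-kd/64}.$$
Greedy selection gives the family.

*Step 4: spurious points.* For a frame $Y=(y_1,\dots,y_k)$ in the family, put
$$s_Y=\frac1k\sum_iF_J(x(y_i))\in S_J(X)\cap S_J(B),\qquad A_l(Y)=\frac1k\sum_iy_i^{\otimes l}.$$
On $\mathcal G(\eta)$,
$$\langle s_Y,s_{Y'}\rangle=\sum_l\alpha_l\langle A_l(Y),A_l(Y')\rangle+O(L\eta).$$
The term $l=0$ shows that $\|s_Y\|\ge1/2$. For $l\ge2$ and $Y\ne Y'$, we have $\|A_l(Y)\|^2=1/k$ and $\langle A_l(Y),A_l(Y')\rangle\le\|Y^\top Y'\|_F^2/k^2\le1/(2k)$. Hence
$$\|s_Y-s_{Y'}\|^2\ge\beta/k-CL\eta\ge c/L^2.$$
By (8), the exact continuations of these points to layer $L$ remain $c/L$-separated, and they belong to $S_L(X)$. Now (T1) gives $w(S_L(X))\ge c\sqrt{kd}/L\ge c\varepsilon\sqrt d$ on $\mathcal G(\eta)$. Taking expectations completes the proof. ∎

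### C.4 Proof of Proposition 3.4

Choose unit vectors $y_1,y_2\in X$ at distance $\varepsilon$. Put $s_i=F_{L-1}(y_i)$, $\bar s=(s_1+s_2)/2$, and
$$\nu=\tfrac12(\varphi_Ls_1+\varphi_Ls_2)-\varphi_L\bar s\ge0.$$
The average of the two true trajectories is feasible. It stays feasible if we replace $v_{L,I}$ by $(\varphi_L\bar s)_I$ on any collection of groups and update the output. Thus $u-\ell\ge\sum_I|a_I^\top\nu_I|$. The expectation of this sum over $a$ is at least $c\|\nu\|_1/\sqrt k=c'\sqrt{n/k}\;m(\nu)$.

On $\mathcal G(\eta)$ with $\eta=c(\varepsilon/L)^4$, (1), (6) and (7) give
$$m(\nu)\ge\tfrac12(\|s_1\|+\|s_2\|)-\|\bar s\|-2\eta\ge\tfrac14h_{L-1}(\varepsilon^2/2)-CL\eta\ge c\min(\varepsilon,1/L)^2.\qquad∎$$

## D Deferred Proofs in §4

### D.1 Proof of Lemma 4.1

Extend $v_j=v$ to an assignment satisfying the constraints that define $V_j$. The window starting at $v_{j-1}$ gives $(v_{j-1},v_j)=\mathbb E(s,\varphi_js)$ with $s\in V_{j-1}$.

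For $j\ge2$, the window starting at $z_{j-1}$ covers $(z_{j-1},v_{j-1},z_j,v_j)$. It gives $(v_{j-1},v_j)=\mathbb E(\rho(z),\varphi_j(\rho(z)))$ with $z$ in its domain. Because of the window starting at $v_{j-2}$ and the convexity of $V_{j-2}$, this domain is contained in $W_{j-1}V_{j-2}+b_{j-1}$. Hence $\rho(z)=\varphi_{j-1}(t)$ with $t\in V_{j-2}$. ∎

### D.2 Proof of Lemma 4.2

For $j=1$, we have $v=\mathbb E\varphi_1(x)$ with $x\in X$, and $m(v)\ge\mathbb E\|x\|-\eta$ by (1).

For $j\ge2$, take $s,t$ from Lemma 4.1. Since $t\in S_{j-2}(B)$, (1) and (2) give
$$m(\varphi_j\varphi_{j-1}t)\ge\|\varphi_{j-1}t\|-\eta\ge\|t\|-2\eta\ge m(\varphi_{j-1}t)-3\eta.$$
By (3) and the linearity of $m$, it follows that $m(v)\ge\mathbb E\,m(s)-3\eta$. This is (4).

By induction, each $s$ is the value of a tree $T_s$ with $m(s)\ge\mu(T_s)-3(j-1)\eta$. Let $T$ have the random child $T_s$. Then $\operatorname{val}T=v$ and $\mu(T)=\mathbb E\mu(T_s)$, which proves the claim. ∎

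### D.3 Proof of Lemma 4.3

By (2), all points of $S_0(B),\dots,S_L(B)$ have squared norm at most $Q=1+L\eta^2$. For fixed $\gamma$, the function $b\mapsto b\,\kappa(\gamma/b)$ is nondecreasing on $b\ge|\gamma|$, $b>0$, because $\kappa(q)-q\kappa'(q)=\sqrt{1-q^2}/\pi\ge0$. Any two such points therefore satisfy
$$K(s,s')\le Q\,\kappa(\langle s,s'\rangle/Q).$$

Let $T$ have height $j$. For subtrees $T_1,T_2$ of equal height $i$, put $q(T_1,T_2)=\langle\operatorname{val}T_1,\operatorname{val}T_2\rangle/Q\in[-1,1]$. If $i\ge1$, draw children $T_1',T_2'$ independently. Bilinearity and (1) give
$$q(T_1,T_2)\le\mathbb E\,\kappa(q(T_1',T_2'))+\eta^2.$$
As $\kappa_{j-i}$ is increasing, $1$-Lipschitz and convex,
$$\kappa_{j-i}(q(T_1,T_2))\le\mathbb E\,\kappa_{j-i+1}(q(T_1',T_2'))+\eta^2.$$

Start from $T_1=T_2=T$ and descend to two independent leaves $x,x'$. Removing the factor $Q$ at each end costs at most $L\eta^2$, so
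$$\|\operatorname{val}T\|^2\le\mathbb E\,\kappa_j(\langle x,x'\rangle)+3L\eta^2.$$
By (6), $1-\kappa_j(q)\ge c(1-q)/L^2$. For unit leaves, $\mathbb E(1-\langle x,x'\rangle)=\mathbb E_T\|x-\bar x(T)\|^2$. Hence
$$\mathbb E_T\|x-\bar x(T)\|^2\le CL^2\big(1-\|\operatorname{val}T\|^2+3L\eta^2\big).$$
Finally, use $1-t^2\le2(1-t)$. ∎

### D.4 Proof of Lemma 4.4

Let $k=\lceil Cd\log(3/\eta)\rceil$ and $\Lambda^2=4e^5(d+2k)$. Then $kL\le n$. Fix $y\in B$, and let $Z_y$ be the supremum in Lemma 3.1 with $X=B$ and $\lambda=\Lambda$. That lemma gives
$$\mathbb EZ_y\le2\,\mathbb E(\|p\|-\Lambda)_+\le2\Lambda\,\mathbb E(\|p\|/\Lambda)^{2k}\le2\Lambda\,4^{-k}.$$
The same bound holds with $-a$ in place of $a$.

Take an $\eta$-net of $B$ of size at most $(3/\eta)^d$. By Markov's inequality and a union bound, except with probability $4\Lambda4^{-k}(3/\eta)^d/\eta\le\eta$, every net point $y'$ and every $T$ satisfy
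$$|a^\top\operatorname{val}T-f(y')|\le\Lambda\,\mathbb E_T\|x-y'\|+\eta.$$
For arbitrary $y\in B$, choose a net point $y'$ within distance $\eta$. Apply this inequality to $T$ and to the tree with the single leaf $y$. This gives
$$|a^\top(\operatorname{val}T-F_L(y))|\le\Lambda\big(\mathbb E_T\|x-y\|+4\eta\big).$$
On $\mathcal G(\eta)$, induction with (2) also gives $\|\operatorname{val}T-F_L(y)\|\le\mathbb E_T\|x-y\|+2L\eta$. Writing $a'=a+(a'-a)$ finishes the proof. ∎

### D.5 Proof of Theorem 4.5

Put $\eta=c(\delta/(dL))^4$ and work on the event of Lemma 4.4, which does not depend on $X$ or $a'$. Let $v\in V_L$, take $T$ from Lemma 4.2, and let $T'$ be a random child of $T$. By (1), $m(v)\le\mathbb E\|\operatorname{val}T'\|+\eta$. Therefore
$$\mathbb E\big[\mu(T')-\|\operatorname{val}T'\|\big]\le4L\eta.\tag{9}$$

Every tree $T'$ of positive mass has a normalization $T^\circ$ with unit leaves such that
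$$\operatorname{val}T'=\mu(T')\operatorname{val}T^\circ,\qquad\bar x(T')=\mu(T')\,\bar x(T^\circ).$$
To construct it, divide a leaf by its norm. At an inner node, discard children of mass zero, normalize the others, and multiply each child's probability by its mass divided by the parent's mass. The identities follow by induction from positive homogeneity.

Apply Lemma 4.4 to the tree whose only child is $T^\circ$, with $y=\bar x(T^\circ)$. Bound $\mathbb E_{T^\circ}\|x-y\|$ by Cauchy–Schwarz and Lemma 4.3. Multiplying by $\mu(T')\le1$ gives
$$\big|a'^\top\big(\varphi_L(\operatorname{val}T')-F_L(\bar x(T'))\big)\big|\le(\Lambda+\|a'-a\|)\Big(CL\sqrt{\mu(T')-\|\operatorname{val}T'\|+2L\eta^2}+4L\eta\Big).$$
The radicand is nonnegative by Lemma 4.3. The inequality also holds when $\mu(T')=0$, since its left side then vanishes.

Averaging over $T'$, Jensen's inequality and (9) yield
$$\big|a'^\top v-\mathbb E\,a'^\top F_L(\bar x(T'))\big|\le C(\Lambda+\|a'-a\|)L^{3/2}\sqrt\eta\le\delta(1+\|a'-a\|).$$
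Every center $\bar x(T')$ lies in $X$ by convexity. Hence $\mathbb E\,a'^\top F_L(\bar x(T'))$ lies between the true minimum and maximum. Since every feasible output has the form $a'^\top v$ with $v\in V_L$, the theorem follows. ∎

## E Deferred Proof in §5

**Proof of Theorem 5.1.** Let $z_0=x$, and let $z_1,\dots,z_L$ be the preactivations of $f$. Hidden layer $j$ of $g$ consists of the blocks $(P_i,N_i)=(\rho(z_i),\rho(-z_i))$ for $0\le i\le j$.

The first layer uses the preactivations $\pm x$ and $\pm(W_1x+b_1)$. For $j\ge2$, layer $j$ uses $\pm(P_i-N_i)$ for $i<j$ and $\pm(W_jP_{j-1}+b_j)$, all read from layer $j-1$. The output map of $f$ is applied to $P_L$. Then $g=f$, with the stated size.

Let $\psi_j$ be the layer maps of $g$ and $G_j=\psi_j\circ\dots\circ\psi_1$. We prove $V_j\subseteq\operatorname{conv}G_j(X)$ by induction. The case $j=1$ is Lemma 4.1.

For $j\ge2$, let $v=\mathbb E\psi_j(s)$ as in that lemma, and fix $i<j$. Every output of $\psi_{j-1}$ has $i$-th block of the form $(\rho(\zeta),\rho(-\zeta))$, and $\psi_j$ leaves such a block unchanged. By (3), $P_i(v)=\mathbb EP_i(s)$. On the other hand, $P_i(v)=\mathbb E\rho(P_i(s)-N_i(s))$. Subtracting gives, coordinatewise,
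$$\mathbb E\min(P_i(s),N_i(s))=0.$$
Both entries are nonnegative, so the minimum vanishes at every $s$ in the support. With $\zeta_i=P_i(s)-N_i(s)$, this means that $(P_i(s),N_i(s))=(\rho(\zeta_i),\rho(-\zeta_i))$.

By induction, $s\in\operatorname{conv}G_{j-1}(X)$. It therefore inherits the convex conditions
$$\zeta_0\in X,\qquad\zeta_1=W_1\zeta_0+b_1,\qquad\zeta_i=W_iP_{i-1}(s)+b_i\quad(2\le i<j).$$
Together with the previous identities, these say that $s=G_{j-1}(\zeta_0)$. Hence $v=\mathbb EG_j(\zeta_0)\in\operatorname{conv}G_j(X)$.

At $j=L$, every feasible output thus lies in $\operatorname{conv}f(X)$. The reverse inclusion holds because the feasible set is convex and contains all true trajectories. ∎
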